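\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Mat}{\mathcal{M}_{m,n}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rnorm}[2]{\lVert #1\rVert_{(#2)}}
\newcommand{\dnorm}[2]{\lVert #1\rVert_{(#2),\star}}
\newcommand{\Ball}[1]{\mathbb{B}^{\leq #1}}

\title{Rank-Based Norms and the Rank Function:\\
A Direct Proof of the Variational Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every norm on a space of matrices generates a sequence of generalized $r$-rank
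norms. Barbier, Chancelier, De Lara and Paravy have used a Capra conjugacy to
bound the rank function from below by a minimization problem built on these
norms, and to show that the bound is exact for the Frobenius norm. We prove both
assertions in a few lines, starting from the definitions. The bound comes from a
decomposition with a single term. Exactness comes from taking the scalar product
of a decomposition with the matrix being decomposed. The same argument then
identifies all the norms for which the bound is exact.
\end{abstract}

\section{Introduction}

Although the rank of a matrix is neither convex nor continuous, it can be
recovered from norms. Barbier, Chancelier, De Lara and Paravy
\cite[Theorem~7]{BCDP} attach to any (source) matrix norm a variational lower
bound of the rank function, and they show that it equals the rank when the source
norm is the Frobenius norm. We give an elementary proof of their theorem.

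The only earlier proof that we know of is the one in~\cite{BCDP}, which has three
ingredients. The first is a pair of formulas for the Capra conjugate and
biconjugate of the rank \cite[Proposition~6]{BCDP}, for whose proof the reader is
sent to the vector case~\cite{CD-Opt}. The second is an expression of the
rank-based norms by singular values, derived from von Neumann's trace inequality
\cite[Proposition~4]{BCDP}. The third is the computation of a limit along a dual
ray, modelled on \cite[Theorem~3.5]{CD-JCA}. We need none of the three. We work on
the minimization problem itself, and observe that in the Frobenius case its
constraints force all terms of index smaller than the rank to vanish. The only
tools are compactness and the Cauchy--Schwarz inequality.

The steps of our argument have antecedents. The strict inequality
in~\eqref{eq:gap} below is obtained from singular values in
\cite[Lemma~1]{GRG} and in \cite[Equation~(25)]{BCDP}. Grussler, Rantzer and
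Giselsson \cite[Lemma~3]{GRG} pair a convex combination with its own value in
order to find the extreme points of the unit ball of one rank-based norm. We apply
this classical device to all the rank-based norms at once.

In Sect.~\ref{sec:norms}, we recall what the rank-based norms are.
Sect.~\ref{sec:rank} contains the proof of the theorem, followed by a complement
on other source norms.

\section{Rank-based norms}
\label{sec:norms}

Notation is set in \S\ref{sec:notation}, and the norms are constructed in
\S\ref{sec:definition}.

\subsection{Notation}
\label{sec:notation}

Let $m,n\geq 1$ be integers, $d=\min(m,n)$ and $\ic{1,d}=\{1,\ldots,d\}$. The
space~$\Mat$ of real $m\times n$ matrices carries the scalar product
$\scal{M}{N}=\Tr(MN^{\mathrm T})$, whose Euclidean norm is the Frobenius norm. We
write $\rk(M)$ for the rank of~$M$, and $E_{ij}$ for the matrices of the canonical
basis.

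\subsection{Definition of the generalized $r$-rank norms and of their duals}
\label{sec:definition}

Let $\norm{\cdot}$ be any norm on~$\Mat$, called the \emph{source norm}. For
$r\in\ic{1,d}$, we set
\[
  \Ball{r}=\{X\in\Mat \mid \norm{X}\leq 1,\ \rk(X)\leq r\}.
\]
This set is compact, since the rank condition says that all minors of order $r+1$
vanish. It is symmetric, and it spans~$\Mat$ because it contains every
$E_{ij}/\norm{E_{ij}}$. Its support function is therefore a norm, which justifies
the following definition, due to~\cite{GG} for unitarily invariant source norms
and to~\cite{BCDP} in general.

\begin{definition}
\label{de:norms}
For $r\in\ic{1,d}$, the \emph{generalized dual $r$-rank norm}
$\dnorm{\cdot}{r}$ and its dual norm, the \emph{generalized $r$-rank norm}
$\rnorm{\cdot}{r}$, are given by
\begin{equation}
  \dnorm{N}{r}=\max_{X\in\Ball{r}}\scal{X}{N},
  \qquad
  \rnorm{M}{r}=\max_{\dnorm{N}{r}\leq 1}\scal{M}{N}.
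  \label{eq:norms}
\end{equation}
\end{definition}

If $M\neq0$ has rank at most~$r$, then $M/\norm{M}\in\Ball{r}$, so that
$\scal{M}{N}\leq\norm{M}\,\dnorm{N}{r}$ for every~$N$. Hence
\begin{equation}
  \rk(M)\leq r \implies \rnorm{M}{r}\leq\norm{M}.
  \label{eq:lowrank}
\end{equation}

\section{The variational formula and the rank function}
\label{sec:rank}

In \S\ref{sec:main}, we prove \cite[Theorem~7]{BCDP}. In \S\ref{sec:exact}, which
is not needed for that proof, we determine the source norms that can replace the
Frobenius norm.

\subsection{Lower bound, and equality for the Frobenius norm}
\label{sec:main}

\begin{theorem}
\label{th:main}
For any source norm~$\norm{\cdot}$ on~$\Mat$ and any $M\in\Mat\setminus\{0\}$, the
following minimum is attained and satisfies
\begin{equation}
  \rk(M)\;\geq\;\frac{1}{\norm{M}}\;
  \min_{\substack{M^{(1)},\ldots,M^{(d)}\in\Mat\\[1pt]
      \sum_{r=1}^d\rnorm{M^{(r)}}{r}\leq\norm{M}\\[1pt]
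      \sum_{r=1}^d M^{(r)}=M}}\;
  \sum_{r=1}^d r\,\rnorm{M^{(r)}}{r}.
  \label{eq:main}
\end{equation}
When $\norm{\cdot}$ is the Frobenius norm, the two sides are equal.
\end{theorem}

We call \emph{admissible decomposition} of~$M$ a tuple
$(M^{(1)},\ldots,M^{(d)})$ that satisfies the constraints in~\eqref{eq:main}, and
we call $\sum_r r\rnorm{M^{(r)}}{r}$ its \emph{cost}.

\begin{proof}
Neither side of~\eqref{eq:main} changes when $M$ is multiplied by a positive
number, so we assume that $\norm{M}=1$. Let $k=\rk(M)$.

First, take $M^{(k)}=M$ and $M^{(r)}=0$ for $r\neq k$. By~\eqref{eq:lowrank}, this
decomposition is admissible and costs at most~$k$. The minimum is attained because
the admissible decompositions form a compact set on which the cost is continuous.
This proves~\eqref{eq:main}.

Second, let $\norm{\cdot}$ be the Frobenius norm. By the Cauchy--Schwarz
inequality, every $X\in\Ball{r}$ satisfies $\scal{X}{M}\leq1$, with equality only
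if $X=M$. For $r<k$, the compact set~$\Ball{r}$ does not contain~$M$. Thus the
numbers $c_r=\dnorm{M}{r}$ satisfy
\begin{equation}
  c_r\leq 1 \ \text{ for all } r,
  \qquad
  c_r<1 \ \text{ for } r<k.
  \label{eq:gap}
\end{equation}
Consider any admissible decomposition, and put $t_r=\rnorm{M^{(r)}}{r}$. As
$\scal{M^{(r)}}{M}\leq c_rt_r$ by~\eqref{eq:norms}, we get
\begin{equation}
  1=\scal{M}{M}=\sum_{r=1}^d\scal{M^{(r)}}{M}
  \leq\sum_{r=1}^d c_rt_r\leq\sum_{r=1}^d t_r\leq 1.
  \label{eq:chain}
\end{equation}
Equality holds throughout, so that $\sum_r t_r=1$ and, by~\eqref{eq:gap}, $t_r=0$
for $r<k$. The cost $\sum_r r\,t_r$ is therefore at least~$k$, and
\eqref{eq:main} is an equality.
\end{proof}

\subsection{The case of other source norms}
\label{sec:exact}

For a general source norm, we pair the decomposition with a normal to the unit
ball at~$M$, instead of with $M$ itself. Normals are used in a similar role, for
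the $\ell_0$ pseudonorm and within Capra conjugacy, in
\cite[Proposition~7]{CD-SVVA}. We have not found the resulting criterion in the
literature.

\begin{proposition}
\label{pr:exact}
Equality holds in~\eqref{eq:main} for all $M\neq0$ if and only if the rank is
constant on every line segment contained in the unit sphere of the source norm.
\end{proposition}

\begin{proof}
First, suppose that the rank is constant on every such segment. Let $\norm{M}=1$
and $k=\rk(M)$. A supporting hyperplane of the unit ball at~$M$ provides a
matrix~$N$ such that $\scal{M}{N}=1$ and $\scal{X}{N}\leq\norm{X}$ for all~$X$.
Put $c_r=\dnorm{N}{r}$, so that $c_r\leq1$. If $c_r=1$, then $\scal{X}{N}=1$ for
some $X\in\Ball{r}$, and every point~$Z$ of the segment $[X,M]$ satisfies
$1=\scal{Z}{N}\leq\norm{Z}\leq1$. This segment thus lies in the unit sphere, whence
$k=\rk(X)\leq r$. We have obtained~\eqref{eq:gap}. The chain~\eqref{eq:chain},
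with $\scal{\cdot}{N}$ in place of $\scal{\cdot}{M}$, shows as before that every
admissible decomposition costs at least~$k$.

Second, suppose that the rank is not constant on some segment of the unit sphere.
On this segment, choose $Y$ of maximal rank~$k$, and $X$ of rank $j<k$; note that
$j\geq1$. Put $Z_t=(1-t)X+tY$. Some minor of order~$k$ of~$Z_t$ is nonzero at
$t=1$. Being a polynomial in~$t$, it is also nonzero at some~$t$ with $0<t<1$, and
then $\rk(Z_t)=k$. Take $M^{(j)}=(1-t)X$, $M^{(k)}=tY$, and all other terms equal
to zero. By~\eqref{eq:lowrank}, this is an admissible decomposition of~$Z_t$, with
cost at most $(1-t)j+tk<k$. So the inequality~\eqref{eq:main} is strict at~$Z_t$.
\end{proof}

The unit sphere of a strictly convex norm contains no segment with distinct
endpoints. Hence \eqref{eq:main} is an equality for all such norms, unitarily
invariant or not, and in particular for the entrywise $\ell_p$ norms with
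$1<p<\infty$. (Strict convexity also appears in the description of Capra-convex
sets in \cite[Corollary~2.5]{CDLR}.) When $d\geq2$, equality fails at some matrix
for the nuclear norm, because of the segment $[E_{11},E_{22}]$, and for the
spectral norm, because of the segment $[E_{11},E_{11}+E_{22}]$.

\section{Conclusion}

We have derived the variational lower bound of the rank function, and its
exactness for the Frobenius norm, from the definition of the rank-based norms
alone (Theorem~\ref{th:main}). The one-term decomposition is always admissible
and, in the Frobenius case, no admissible decomposition uses an index smaller than
the rank. The Euclidean structure serves only to obtain~\eqref{eq:gap}, and
Proposition~\ref{pr:exact} gives the exact geometric condition that can take its
place.

\end{document}
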